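# The cost of replacing computation by measurement in online tracking of generalized Nash equilibrium

Claude

*Autonomous unpublished manuscript*

*Minimax Rates under Random-Walk Network Constraints*

## Abstract

Feedback algorithms for tracking a generalized Nash equilibrium (GNE) read the system state from sensors instead of computing it. The algorithm of Su et al. nevertheless evaluates the network model once per time slot, inside its Kalman filter. In this paper, we determine what this evaluation is worth in their resource sharing market, whose constraints drift as a Gaussian random walk. The market starts at equilibrium. The squared error is summed over those of the first $T$ slots in which the GNE exists and its multiplier obeys a fixed cap, and the worst case is taken over normalized linear networks of all sizes.

For unit total drift and measurement noise level $\tau\le\sqrt T$, the minimax error has order $1+\tau\sqrt T$ when the network matrix is fully available. It has order $T^{1/3}+\tau\sqrt T$ when the matrix is accessed through one forward and one transposed product per slot. It has order $T^{1/3}+(\tau T)^{2/3}$ when the forward product is left to the measurement. The lower bounds cover randomized algorithms, and the upper bounds involve no condition number.

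**Keywords:** Generalized Nash equilibrium, Online optimization, Feedback-based optimization, State estimation, Lower bounds, Sharing market

## 1 Introduction

### 1.1 Background

A price-based algorithm on a physical network uses the network matrix twice. A transposed product turns constraint prices into charges for the prosumers, and a forward product turns their trades into system states. Measurement feedback lets the physical system carry out the forward product, at the expense of noise.

Su, Liu, Wang, Mei and Lu [1] applied this idea to a sharing market with random-walk constraints. Their algorithm, ODT-GNE, combines regularized primal-dual steps with a Kalman filter and approaches a neighborhood of the GNE. Two questions remain. The first is how small the tracking error can be made. The second arises because the prediction step of the filter [1, Eq. (14a)] contains the very forward product that the measurement was meant to replace. Could a better design do without it?

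### 1.2 Related works

#### 1.2.1 Online algorithm via measurement feedback

In reference [2], primal-dual methods using only transposed products and measurements were analyzed in terms of the motion of the optimizer and a uniform noise bound. Reference [3] inserted a Kalman filter into a feedback optimization loop, and reference [1] carried this design to games. Reference [4] used model-based estimators to improve primal-dual feedback on dynamic plants. These works give guarantees for particular algorithms, and do not show that a model-based estimator is necessary.

#### 1.2.2 Lower bounds

In reference [5], the optimal order of the tracking error was found for first-order methods satisfying a span condition, under unconstrained strongly convex costs and adversarial drift. Reference [6] obtained matching bounds of order $T^{2/3}$ for noisy tracking of targets with bounded squared variation. That limit is statistical and holds with a known model. In our setting the statistical limit is $\sqrt T$, and $T^{2/3}$ comes from restricted access to the model.

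Reference [7] proved lower bounds for static bilinear saddle-point problems. References [8, 9] separated one-sided from two-sided exact matrix products in static linear algebra. We borrow chain constructions from [7, 10], random rotations from [11], and the conditioning of random matrices on adaptive queries from [12, 13].

### 1.3 Contributions

The contributions are two-fold. Both concern the error in Definition 1, under Assumptions A1 and A2.

1. **Lower bounds.** We construct markets in which a random walk repeatedly switches the marginal producers and keeps moving the GNE in new directions. For unit total drift, they force error $T^{1/3}$ on every algorithm with the network access of ODT-GNE, even with perfect sensors. They force error $(\tau T)^{2/3}$ once the forward product is removed.
2. **Matching algorithm.** One accelerated price update is optimal up to constants in both settings. At a fixed noise level, the prediction step therefore lowers the optimal error from $T^{2/3}$ to $\sqrt T$. We know of no earlier separation of this kind.

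### 1.4 Organization

Section 2 states the model. Section 3 presents the algorithm, and Section 4 bounds its error. Section 5 constructs the worst-case examples and gives the main result. Section 6 concludes.

*Notations:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $[\cdot]_\Omega$ for the projection onto $\Omega$, and $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal positive constants.

## 2 Generalized Nash game with drifting network constraints

### 2.1 Resource sharing market

We recall the market of [1]. Prosumer $i\in\{1,\dots,n\}$ chooses $x_i$ in a compact interval $\mathcal X_i$ and pays $c_ix_i^2+d_ix_i-p(x)x_i$. Here $p(x)=p^0-a\sum_ix_i$ and $a,c_i>0$. The system state, the network constraint and the measurement are

$$z_t=B''x_t+g_t,\qquad B'z_t\le h,\qquad y_t=z_t+\nu_t .$$

An observation matrix of full column rank, as in [1], reduces to this form by weighted least squares. Put $B=B'B''$, $b_t=h-B'g_t$ and $\mathcal X=\prod_i\mathcal X_i$.

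By [1, Prop. 1], whenever the constraints are feasible, the GNE with a common multiplier is the minimizer over $\{x\in\mathcal X:Bx\le b_t\}$ of

$$f(x)=\tfrac12x^\top Ax+(d-p^0\mathbf 1)^\top x,\qquad A=\operatorname{diag}(2c_i+a)+a\mathbf 1\mathbf 1^\top .$$

**Assumption A1:**

1. $A\succeq I$ and $\|B\|\le1$.
2. The vector $g_0$ is deterministic. The variables $g_t-g_{t-1}\sim\mathcal N(0,\Sigma_z)$ and $\nu_t\sim\mathcal N(0,\Sigma_y)$, $t\ge1$, are all independent. The covariances may be singular.
3. $\operatorname{tr}(B'\Sigma_zB'^\top)\le\sigma^2$ and $\operatorname{tr}(B'\Sigma_yB'^\top)\le\tau^2$.

**Assumption A2:** The total drift $D:=\sigma\sqrt T$ satisfies $T^{-2}\le D\le1$, and $0\le\tau\le\sigma T$.

The last inequality says that the time scale $\tau/\sigma$ of the filter fits within the horizon.

### 2.2 Tracking error

Since $\mathcal X$ is bounded, any nonzero Gaussian drift of $b_t$ makes the market infeasible with positive probability. We therefore cannot assume permanent feasibility as [1] does. Call a slot *regular* if the GNE exists and has a multiplier in

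$$\Lambda=\{\lambda\ge0:\|\lambda\|\le1\}.$$

The unit cap and Assumption A1.1 only fix the units of trade, state and money.

Let $(x^*(b),\lambda^*(b))$ be the saddle point of $f(x)+\lambda^\top(Bx-b)$ on $\mathcal X\times\Lambda$ whose multiplier has least norm. It exists for every $b$. For $b=b_t$, denote this function by $\mathcal L_t$, the saddle point by $(x_t^*,\lambda_t^*)$, and the saddle value by $V_t$. In a regular slot, $x_t^*$ is the GNE.

**Definition 1** *The tracking error is*

$$R_T=\sum_{t=1}^T\mathbb E\big[\|x_t-x_t^*\|^2\,\mathbb 1\{t\text{ is regular}\}\big].$$

Our upper bounds also hold without the indicator. In the examples of Sections 5.2–5.4, all $T$ slots are regular with probability arbitrarily close to one.

Let $Q_t(\lambda)=\min_{x\in\mathcal X}\mathcal L_t(x,\lambda)$. Strong convexity and the saddle property give, for $x\in\mathcal X$ and $\lambda\in\Lambda$,

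$$\mathcal L_t(x,\lambda_t^*)\ge V_t+\tfrac12\|x-x_t^*\|^2,\qquad Q_t(\lambda)\le\mathcal L_t(x_t^*,\lambda)\le V_t. \tag{1}$$

Adding these inequalities for two right-hand sides yields

$$\|x^*(b)-x^*(b')\|^2\le(\lambda^*(b)-\lambda^*(b'))^\top(b'-b). \tag{2}$$

### 2.3 Three classes of algorithms

An algorithm is any measurable, possibly randomized, causal rule that plays $x_t\in\mathcal X$ and then observes $y_t$. Its memory and arithmetic are unlimited. It knows $T,\sigma,\tau$, all market data except $B''$, and the initial point $(x_0^*,\lambda_0^*,z_0)$, where $x_0=x_0^*$.

**Definition 2** *The classes differ in their access to $B''$.*

- *Class $\mathsf F$ (full model) knows $B''$.*
- *Class $\mathsf P$ (products) may multiply one vector by $B''$ and one by $B''^\top$ in each slot. The vectors are arbitrary.*
- *Class $\mathsf M$ (measurement) may only multiply one vector by $B''^\top$ in each slot.*

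*The minimax error $R^{\mathsf C}$ of a class $\mathsf C$ is the infimum over its algorithms of the supremum of $R_T$ over all markets, of any size, satisfying A1.*

Clearly $R^{\mathsf F}\le R^{\mathsf P}\le R^{\mathsf M}$. ODT-GNE belongs to $\mathsf P$. The feedback method of [2] belongs to $\mathsf M$, and stays there if its measurements pass through any filter that does not use $B''$.

## 3 Distributed GNE tracking algorithm

The following method is a discounted form of accelerated dual averaging [14, 15], with the dual regularization used in [1].

---

**Algorithm 1**

**Initialization:** Choose $\theta\in[\frac1{2T},\frac12]$ and $\phi\ge4\theta^2$. Set $\lambda_0=\lambda_0^*$, $r_0=B'z_0-h$ and $v_0=[r_0/\phi]_\Lambda$.

For each time $t=1,2,\dots$

**S1:** The operator sets $\pi_t=(1-\theta)\lambda_{t-1}+\theta v_{t-1}$ and announces the charges $B^\top\pi_t$.

**S2:** The market clears at $x_t=\arg\min_{x\in\mathcal X}\{f(x)+(B^\top\pi_t)^\top x\}$.

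**S3:** The operator observes $y_t$ and forms a state estimate $\tilde z_t$.

**S4:** The operator updates

$$r_t=(1-\theta)r_{t-1}+\theta(B'\tilde z_t-h),\quad v_t=[r_t/\phi]_\Lambda,\quad\lambda_t=(1-\theta)\lambda_{t-1}+\theta v_t .$$

---

Step S2 does not involve the network. Prosumer $i$ supplies $[(p-d_i-(B^\top\pi_t)_i)/(2c_i+a)]_{\mathcal X_i}$ at price $p$, and $p$ solves the scalar monotone equation $p=p^0-a\sum_ix_i$.

The *raw version* takes $\tilde z_t=y_t$ and belongs to $\mathsf M$. The *filtered version* belongs to $\mathsf P$. It takes the Kalman estimate $\tilde z_t=B''x_t+\hat g_t$, where

$$\hat g_t=\mathbb E[g_t\mid g_s+\nu_s,\ 1\le s\le t].$$

Put $\hat b_t=h-B'\hat g_t$. Then $B'\tilde z_t-h=Bx_t-\tilde b_t$, with $\tilde b_t=b_t-B'\nu_t$ in the raw version and $\tilde b_t=\hat b_t$ in the filtered version. Set $\tilde b_0=b_0$.

## 4 Convergence analysis

We first bound the effects of drift and estimation, and then the error of the iteration.

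### 4.1 Error of drift and estimation

An error in $b_t$ matters only through its correlation with the equilibrium price. For a random walk, this correlation is small.

**Lemma 1** *Suppose A1 holds. For $0\le s\le t$ and $t\ge1$,*

$$\mathbb E\,\lambda_t^{*\top}(b_s-b_t)\le\frac{\sigma(t-s)}{\sqrt t},\qquad
\mathbb E\|x_t^*-x_s^*\|^2\le\frac{\sigma(t-s)}{\sqrt t},\qquad
\mathbb E\,\lambda_t^{*\top}(\hat b_s-b_s)\le\frac{\tau}{\sqrt t}.$$

*Proof.* The vector $\lambda_t^*$ is a function of $g_t$ and has norm at most one. Hence $\mathbb E\,\lambda_t^{*\top}Y\le\|\mathbb E[Y\mid g_t]\|_{L^2}$ for every square-integrable $Y$.

The first bound follows from $\mathbb E[b_t-b_s\mid g_t]=\frac{t-s}{t}(b_t-b_0)$. The second follows from the first and (2), since $\mathbb E\,\lambda_s^{*\top}(b_s-b_t)=0$.

For the third, choose linear coordinates in which $\Sigma_z$ and $\Sigma_y$ are both diagonal, with entries $\sigma_i^2$ and $\tau_i^2$. This is possible for any two positive semidefinite matrices. The coordinates are independent, and those with $\sigma_i=0$ have no estimation error. In any other coordinate, the error variance satisfies $P_0=0$ and

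$$P_{s+1}=\frac{(P_s+\sigma_i^2)\tau_i^2}{P_s+\sigma_i^2+\tau_i^2}.$$

This map is nondecreasing and sends $\sigma_i\tau_i$ to at most $\sigma_i\tau_i$. Thus $P_s\le\sigma_i\tau_i$.

The error $g_{s,i}-\hat g_{s,i}$ has covariance $P_s$ with $g_{t,i}$. Its conditional mean given $g_t$ therefore has variance $P_s^2/(t\sigma_i^2)\le\tau_i^2/t$. So the centered vector $\mathbb E[g_s-\hat g_s\mid g_t]$ has covariance at most $\Sigma_y/t$. Multiplying by $B'$ and taking the trace completes the proof. □

### 4.2 Error of the online iteration

Define the weights $\omega_{t,0}=(1-\theta)^t$ and $\omega_{t,s}=\theta(1-\theta)^{t-s}$ for $1\le s\le t$. They sum to one, and $\sum_s\omega_{t,s}(t-s)\le1/\theta$. The point $v_t$ maximizes over $\Lambda$ the function

$$\Phi_t(\lambda)=\sum_{s=0}^t\omega_{t,s}\big[f(x_s)+\lambda^\top(Bx_s-\tilde b_s)\big]-\frac\phi2\|\lambda\|^2 .$$

**Lemma 2** *Suppose A1 holds, and let $\delta_t=\mathbb E[\Phi_t(v_t)-Q_t(\lambda_t)]$. Then $\delta_t\le0$ in the filtered version, and $\delta_t\le2\theta\tau^2/\phi$ in the raw version.*

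*Proof.* By (1), $\delta_0\le0$. Let $\Delta=v_t-v_{t-1}$ and $e_t=b_t-\tilde b_t$. Strong concavity of $\Phi_{t-1}$ and $\theta\le\frac12$ give

$$\Phi_t(v_t)\le(1-\theta)\Phi_{t-1}(v_{t-1})-\tfrac\phi4\|\Delta\|^2+\theta\mathcal L_t(x_t,v_t)+\theta v_t^\top e_t .$$

The increment $b_t-b_{t-1}$ is centered and independent of $\lambda_{t-1}$, so

$$\mathbb EQ_{t-1}(\lambda_{t-1})=\mathbb EQ_t(\lambda_{t-1})\le\mathbb E\mathcal L_t(x_t,\lambda_{t-1}).$$

By A1.1, the gradient of $Q_t$ is 1-Lipschitz. Its tangent plane at $\pi_t$ is $\mathcal L_t(x_t,\cdot)$, and $\lambda_t-\pi_t=\theta\Delta$. Hence

$$(1-\theta)\mathcal L_t(x_t,\lambda_{t-1})+\theta\mathcal L_t(x_t,v_t)=\mathcal L_t(x_t,\lambda_t)\le Q_t(\lambda_t)+\tfrac\phi8\|\Delta\|^2 .$$

Combining the three displays gives

$$\delta_t\le(1-\theta)\delta_{t-1}+\mathbb E\big[\theta v_t^\top e_t-\tfrac\phi8\|\Delta\|^2\big].$$

In the filtered version, $e_t$ has mean zero given the measurements up to time $t$, so $\mathbb E\,v_t^\top e_t=0$. In the raw version, $\mathbb E\,v_{t-1}^\top e_t=0$ and $\theta\Delta^\top e_t-\frac\phi8\|\Delta\|^2\le2\theta^2\|e_t\|^2/\phi$. Induction completes the proof. □

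**Theorem 1** *Suppose A1 and A2 hold. Then*

$$R^{\mathsf F}\lesssim D+\tau\sqrt T,\qquad R^{\mathsf P}\lesssim D^{2/3}T^{1/3}+\tau\sqrt T,\qquad R^{\mathsf M}\lesssim D^{2/3}T^{1/3}+D^{1/3}(\tau T)^{2/3}.$$

*Proof.* In class $\mathsf F$, play $x_t=x^*(\hat b_{t-1})$. The error $\hat b_{t-1}-b_t$ has mean zero given the past measurements. Thus (2) and Lemma 1 give $\mathbb E\|x_t-x_t^*\|^2\le(\sigma+\tau)/\sqrt t$. Summing proves the first bound.

For Algorithm 1, the inequality $\Phi_t(v_t)\ge\Phi_t(\lambda_t^*)$ and (1) give

$$\frac12\sum_s\omega_{t,s}\mathbb E\|x_s-x_t^*\|^2\le\delta_t+\frac\phi2+\sum_s\omega_{t,s}\mathbb E\,\lambda_t^{*\top}(\tilde b_s-b_t)\le\frac\phi2+\frac{\sigma}{\theta\sqrt t}+C_t .$$

Here $C_t=\tau/\sqrt t$ in the filtered version and $C_t=2\theta\tau^2/\phi$ in the raw version. We used Lemmas 1 and 2, and the independence of $\nu_s$ and $\lambda_t^*$.

The second bound of Lemma 1 allows us to replace $x_t^*$ by $x_s^*$:

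$$\sum_s\omega_{t,s}\mathbb E\|x_s-x_s^*\|^2\le2\phi+\frac{6\sigma}{\theta\sqrt t}+4C_t .$$

Continue the iteration to time $2T$ and sum over $t$. For $1\le s\le T$, we have $\sum_{t=s}^{2T}\omega_{t,s}\ge1-e^{-\theta T}>1/3$. Therefore

$$R_T\le12T\phi+\frac{54D}{\theta}+\begin{cases}36\tau\sqrt T&\text{(filtered)},\\48T\theta\tau^2/\phi&\text{(raw)}.\end{cases}$$

In the filtered version, take $\theta^{-1}=2(T/D)^{1/3}$ and $\phi=4\theta^2$. In the raw version, take

$$\theta^{-1}=2\max\{(T/D)^{1/3},(\tau T/D)^{2/3}\},\qquad\phi=4\theta^2+\tau\sqrt\theta .$$

Both choices are allowed by A2 and give the stated bounds. □

**Remark 1** The error bound of [1, Thm. 3] contains the norm of the equilibrium multiplier times $\alpha\phi/(1-\beta)$. In the notation of that paper, $\beta^2=1-2\alpha M+\alpha^2L^2$ and $M\le\min\{\phi,L\}$, so $\beta\ge1-\alpha\phi$. That bound thus never falls below the norm of the multiplier, whatever the tuning. By contrast, Theorem 1 gives $R_T/T\to0$ for fixed $D$ and $\tau$.

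## 5 Worst-case examples

### 5.1 Error with the full model

**Proposition 1** *Suppose A2 holds. Then $R^{\mathsf F}\gtrsim D+\tau\sqrt T$.*

*Proof.* Take one prosumer with $f(x)=x^2/2$ and $\mathcal X=[0,1]$. The constraint is $z=-\sqrt Dx+g_t\le0$, with $g_0=0$, $\Sigma_z=\sigma^2$ and $\Sigma_y=\tau^2$. If $g_t\in[0,D]$, the slot is regular and $x_t^*=g_t/\sqrt D$.

Given the past, $g_t\sim\mathcal N(m_t,\Pi_t)$ with $\Pi_t\le D^2$. The mean $m_t$ is a centered Gaussian variable of variance at most $D^2$, so it lies in $[0,D]$ with probability at least $1/3$. In that case $[0,D]$ contains an interval of length $\sqrt{\Pi_t}/2$ ending at $m_t$, on which the conditional density is at least $1/(3\sqrt{\Pi_t})$. Slot $t$ therefore contributes at least $\Pi_t/(864D)$ for every algorithm.

The variances obey $\Pi_1=\sigma^2$ and $\Pi_{t+1}=\Pi_t+\sigma^2-\Pi_t^2/(\Pi_t+\tau^2)$. They are nondecreasing, and grow by at least $3\sigma^2/4$ per slot while $\Pi_t\le\sigma\tau/2$. Since $\tau\le\sigma T$, we have $\Pi_t\ge\max\{\sigma^2,3\sigma\tau/8\}$ for $t\ge T/2$. Summing completes the proof. □

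### 5.2 A market with switching producers

Fix integers $1\le W\le T$ and $L,N\ge1$, and set

$$K=\big\lceil\sqrt{T/W}\big\rceil,\qquad\rho=\frac{\sqrt D}K,\qquad\epsilon=\frac\rho{50},\qquad\kappa=\frac\epsilon{\sqrt N}.$$

We require $L\rho\le1$. Note that

$$\rho^2\le DW/T,\qquad T\epsilon^2\ge10^{-4}DW. \tag{3}$$

The GNE will move by about $\epsilon$ in a new direction every $W$ slots. Below, $o(1)$ refers to $N\to\infty$ with $T,D,\tau,W,L$ fixed, uniformly over algorithms.

The drift comes from independent Gaussian random walks $w_{i,t}$, $1\le i\le N$, which start at zero and have step variance $1/W$. The unknown part of the network consists of matrices $U=(U_1,\dots,U_L)$, drawn independently of the walks in one of two ways.

- **Case O.** They are independent Haar orthogonal $N\times N$ matrices. Every outcome is called *admissible*.
- **Case G.** Here $L=1$, and $U_1$ is an $N^4\times N$ matrix with independent $\mathcal N(0,N^{-4})$ entries. It is *admissible* if $\|U_1^\top U_1-I\|\le N^{-1/2}$.

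For $1\le i\le N$ and $1\le j\le K$, there is a cheap producer $\xi_{ij}\in[0,\kappa]$ and a backup producer $\eta_{ij}\in[0,1]$. The other prosumers form vectors $u_0,\dots,u_L$ of matching dimensions, with entries in $[-1,1]$. Choose the costs so that

$$f(x)=\tfrac12\|x\|^2+\tfrac a2(\mathbf 1^\top x)^2+\sum_{i,j}\big(2\kappa\xi_{ij}+5\kappa\sqrt K\eta_{ij}\big).$$

Taking $p^0>an$ keeps the clearing price positive. The system states are the left-hand sides of

$$\tfrac16\sqrt{D/K}\,\big[\kappa(w_{i,t}-j+1)-\xi_{ij}-\sqrt K\eta_{ij}\big]\le0, \tag{4a}$$

$$\tfrac16\rho\sqrt{L+1}\,\Big[\tfrac1{\sqrt{L+1}}\textstyle\sum_j(-1)^{j-1}\xi_{ij}-(u_0)_i\Big]=0, \tag{4b}$$

$$\tfrac16L\rho\,\big[U_lu_{l-1}-u_l\big]=0,\qquad1\le l\le L. \tag{4c}$$

Each equality is written as two inequalities.

Define $\psi(w)=\sum_{j=1}^K(-1)^{j-1}[w-j+1]_{[0,1]}$. This triangular wave takes values in $[0,1]$ and has slope $\pm1$ on each interval $[j-1,j]$. Let $x_t^\circ$ be the point with

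$$\xi_{ij}=\kappa[w_{i,t}-j+1]_{[0,1]},\quad\eta_{ij}=\frac{\kappa[w_{i,t}-j]_+}{\sqrt K},\quad u_{0,t}^\circ=\frac{\kappa\,\psi(w_t)}{\sqrt{L+1}},\quad u_{l,t}^\circ=U_lu_{l-1,t}^\circ ,$$

where $\psi$ acts entrywise. Let $\mathcal G$ be the event that $U$ is admissible and $\|w_t\|\le2K\sqrt N$ for all $t\le T$.

**Lemma 3** *Suppose A2 holds. There is $a>0$, independent of $U$, with the following properties. Every admissible market satisfies A1, and the data given in advance to an algorithm of class $\mathsf P$ do not depend on $U$. On $\mathcal G$, every slot $t\le T$ is regular and $x_t^*=x_t^\circ$. Moreover, $\mathbb P(\mathcal G)=1-o(1)$.*

*Proof.* We have $A=I+a\mathbf 1\mathbf 1^\top$, which has the required form for $0<a<1$. The three blocks of $B''$ have squared norms at most $2/36$, $3/36$ and $6/36$. Counting equalities twice gives $\|B\|^2\le20/36$. Also,

$$\operatorname{tr}(B'\Sigma_zB'^\top)=\frac{D\epsilon^2}{36W}\le\frac{D^2}T=\sigma^2 .$$

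Since $\mathbb Ew_{i,t}^2\le K^2$, the bound on the walks holds with probability $1-o(1)$ by the law of large numbers. In Case G, the expected squared Frobenius norm of $U_1^\top U_1-I$ is $(N+1)/N^3$. Markov's inequality gives admissibility with probability $1-o(1)$.

On $\mathcal G$, we have $\eta_{ij}\le2\epsilon\sqrt K<1$ and $\|u_{l,t}^\circ\|\le\epsilon<1$, so $x_t^\circ$ is feasible. We verify the KKT conditions, first for $a=0$. Attach multipliers $\mu_{ij}$, $\gamma_0$ and $\gamma_l$ to the square brackets in (4).

Stationarity in $u$ determines $\gamma_L=u_{L,t}^\circ$ and $\gamma_l=u_{l,t}^\circ+U_{l+1}^\top\gamma_{l+1}$. In Case O this gives $\gamma_l=(L+1-l)u_{l,t}^\circ$. In Case G it gives $\gamma_0=(I+U_1^\top U_1)u_{0,t}^\circ$. In both cases,

$$\|\gamma_0\|_\infty\le\tfrac32\kappa\sqrt{L+1},\qquad\sum_{l\ge1}\|\gamma_l\|^2\le L^2\epsilon^2 .$$

The derivatives of the Lagrangian in $\xi_{ij}$ and $\eta_{ij}$ are $\chi_{ij}-\mu_{ij}$ and $\sqrt K(\chi'_{ij}-\mu_{ij})$, where

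$$\chi_{ij}=\xi_{ij}+2\kappa+\frac{(-1)^{j-1}(\gamma_0)_i}{\sqrt{L+1}}\in\Big[\frac\kappa2,\frac{9\kappa}2\Big],\qquad\chi'_{ij}=5\kappa+\frac{\eta_{ij}}{\sqrt K}.$$

Thus $0<\chi_{ij}<\chi'_{ij}$. All sign and complementarity conditions hold with

$$\mu_{ij}=\begin{cases}0,&w_{i,t}\le j-1,\\ \chi_{ij},&j-1<w_{i,t}\le j,\\ \chi'_{ij},&w_{i,t}>j.\end{cases}$$

Since $\mu_{ij}\le\kappa(5+|w_{i,t}|/K)$, we have $\|\mu\|\le7\epsilon\sqrt K$. After division by the prefactors in (4), the three multiplier blocks have norms at most $42/50$, $9/50$ and $6/50$. Splitting equality multipliers into positive and negative parts preserves their norm. The total norm is therefore below $0.9$.

For $a>0$, each partial derivative of $f$ changes by at most $an$. The quantities $\gamma,\chi,\chi'$ then change by amounts that tend to zero with $a$, uniformly on $\mathcal G$. For small $a$, we still have $0<\chi_{ij}<\chi'_{ij}$ and a multiplier norm below one.

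Finally, $x_0^*=0$, $\lambda_0^*=0$ and $z_0=g_0$, none of which depends on $U$. □

**Lemma 4** *For each walk $w=w_i$ and each $W\le t\le T$,*

$$\mathbb E\operatorname{Var}\big(\psi(w_t)\mid w_{t-W},w_{t+W}\big)\ge1/180 .$$

*Proof.* The conditional law of $w_t$ is $\mathcal N(m,\frac12)$, where $m$ is centered Gaussian with variance at most $K^2$. With probability at least $1/3$, $m$ lies in some interval $[j-1,j]$ with $1\le j\le K$. On that interval $\psi$ has slope $\pm1$, and the conditional density is at least $e^{-1}/\sqrt\pi>1/5$. The conditional variance is then at least $1/60$. □

Now fix an algorithm, and write $u_{l,t}$ for the blocks that it plays. Its worst-case error is at least

$$\mathcal E:=\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{t=1}^T\|x_t-x_t^\circ\|^2\Big],$$

where the expectation includes $U$. Let $\bar u_{l,t}$ be the projection of $u_{l,t}$ onto the unit ball. On $\mathcal G$, this projection does not increase the error. The fourth moments of $\|u_{l,t}^\circ\|$ are bounded uniformly in $N$, so the Cauchy–Schwarz inequality gives

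$$\mathcal E\ge\sum_{t=1}^T\sum_{l=1}^L\mathbb E\|\bar u_{l,t}-u_{l,t}^\circ\|^2-o(1). \tag{5}$$

### 5.3 Error without the forward product

Without forward products, the algorithm must learn how the network responds to each new direction by trading in that direction. Large exploratory trades are themselves tracking errors.

**Theorem 2** *Suppose A2 holds. Then $R^{\mathsf M}\gtrsim D^{1/3}(\tau T)^{2/3}$. The same bound holds if any fixed number $q$ of transposed products is allowed per slot.*

*Proof.* Let $W=\lfloor\frac12(\tau T/D)^{2/3}\rfloor$, which is at most $T/2$ by A2. If $W=0$, Proposition 1 suffices. Otherwise use Case G, and write $N'=N^4$. Put measurement noise of covariance $\frac{\tau^2}{2N'}I$ on the states (4c) and none elsewhere. This satisfies A1.3.

By (3), it suffices to prove $\mathcal E\gtrsim T\epsilon^2$ for large $N$. We may assume $\mathcal E\le T\epsilon^2$.

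*Step 1: the posterior law.* Condition on the walks, the random seed and everything observed up to time $T$. Each query is a function of earlier answers, so the posterior of $U_1$ is the same as for queries fixed in advance. The prior and the measurements give a log-density with quadratic part

$$-\frac{N'}2\operatorname{tr}\big(U_1(I+Z)U_1^\top\big),\qquad Z=\frac{\rho^2}{18\tau^2}\sum_{t=1}^Tu_{0,t}u_{0,t}^\top .$$

The transposed products fix $U_1^\top$ on a subspace of dimension at most $qT$. In an orthonormal basis adapted to this subspace, the remaining rows of $U_1$ are independent Gaussian vectors with covariance $(I+Z)^{-1}/N'$. Both $\bar u_{1,t}$ and $u_{0,t}^\circ$ are determined by the conditioning. Hence (5) gives

$$\mathcal E\ge\Big(1-\frac{qT}{N'}\Big)\,\mathbb E\sum_{t=1}^Tu_{0,t}^{\circ\top}(I+Z)^{-1}u_{0,t}^\circ-o(1). \tag{6}$$

*Step 2: the GNE visits many directions.* Let $k=\lfloor T/(2W)\rfloor\ge T/(4W)$. For $W\le s<2W$, the sets

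$$I_s=\{s+2Wj:0\le j<k\}$$

are disjoint subsets of $\{1,\dots,T\}$. Given a walk at all times $t\pm W$ with $t\in I_s$, its values on $I_s$ are independent. By Lemma 4, the vector $(\psi(w_{i,t}))_{t\in I_s}$ therefore has covariance at least $I/180$.

By the law of large numbers, with probability $1-o(1)$ the Gram matrix of $(u_{0,t}^\circ)_{t\in I_s}$ is at least $\epsilon^2I/720$ for every $s$. Let $\mathcal G'$ be the intersection of this event with $\mathcal G$.

On $\mathcal G'$, the matrix $\sum_{t\in I_s}u_{0,t}^\circ u_{0,t}^{\circ\top}$ dominates $\epsilon^2/720$ times an orthogonal projector of rank $k$. Since $(I+Z)^{-1}$ is positive definite and at least $I-Z$, we obtain on $\mathcal G'$

$$\sum_{t=1}^Tu_{0,t}^{\circ\top}(I+Z)^{-1}u_{0,t}^\circ\ge\frac{\epsilon^2W}{720}\,(k-\operatorname{tr}Z). \tag{7}$$

*Step 3: accurate tracking limits exploration.* We have $\|u_{0,t}\|^2\le2\|x_t-x_t^\circ\|^2+\epsilon^2$. Using $\mathcal E\le T\epsilon^2$, (3) and $W^3\le(\tau T/D)^2$, we get

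$$\mathbb E[\mathbb 1_{\mathcal G'}\operatorname{tr}Z]\le\frac{\rho^2\cdot3T\epsilon^2}{18\tau^2}\le\frac{D^2W^2}{15000\,\tau^2T}\le\frac{T}{15000\,W}\le\frac k2 .$$

Together with (6) and (7), this gives $\mathcal E\ge T\epsilon^2/5760-o(1)$, which completes the proof. □

### 5.4 Error with one product in each direction

With exact products, a new direction can still pass through only one link of the chain per product.

**Theorem 3** *Suppose A2 holds. Then $R^{\mathsf P}\gtrsim D^{2/3}T^{1/3}$, even with noiseless measurements.*

*Proof.* Let $W=\lfloor\frac14(T/D)^{1/3}\rfloor$, which is at most $T/4$ by A2. If $W=0$, Proposition 1 suffices. Otherwise use Case O with $L=4W$ and $\Sigma_y=0$. By (3), $L^2\rho^2\le16DW^3/T\le1$.

*Step 1: the posterior law.* Count the two products and the measurement as three rounds per slot, in any order. Given the walks, a round reveals one product with each $U_l$ or with each $U_l^\top$, at vectors chosen before that round.

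Let $S_{l,k}$ be the span of the vectors submitted to $U_l$ and those returned by $U_l^\top$ during the first $k$ rounds. Its dimension is at most $3T$. Let $P_{l,k}$ be the orthogonal projector onto it.

The answers determine $U_l$ on $S_{l,k}$. They are unchanged if each $U_l$ is multiplied on the right by an orthogonal matrix that fixes $S_{l,k}$ pointwise. Condition on the walks, the seed and these answers. By Haar invariance, the $U_l$ remain independent, and each acts on $S_{l,k}^\perp$ as a uniformly random isometry onto $(U_lS_{l,k})^\perp$.

*Step 2: one link per round.* Fix $t$ and write

$$u_{l,t}^\circ=U_lP_{l,k}u_{l-1,t}^\circ+\zeta_{l,k},\qquad\alpha_{l,k}=\|P_{l,k}u_{l-1,t}^\circ\|_{L^2}.$$

Condition as in Step 1, and also on all matrices other than $U_l$. The first summand is then determined. The vector $\zeta_{l,k}$ is uniform on a centered sphere of radius at most $\epsilon$, in a subspace of dimension at least $N-3T$.

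For $l<L$ and $k<3T$, the space $S_{l+1,k+1}$ is also determined, because it depends only on the first $k$ rounds and on $U_{l+1}$. Therefore

$$\alpha_{l+1,k+1}\le\alpha_{l,k}+\epsilon\sqrt{3T/(N-3T)}. \tag{8}$$

Let $3W<l\le4W$ and $2W\le t\le T$. Put $k_0=3t-l+1$, so that $0\le k_0\le3(t-W)$. Under the above conditioning with $k=3t$, the vector $\bar u_{l,t}$ is determined and $\zeta_{l,3t}$ is centered. Iterating (8) gives

$$\mathbb E\|\bar u_{l,t}-u_{l,t}^\circ\|^2\ge\mathbb E\|u_{0,t}^\circ\|^2-\alpha_{l,3t}^2\ge\mathbb E\|(I-P_{1,k_0})u_{0,t}^\circ\|^2-o(1). \tag{9}$$

*Step 3: the input is new.* Now condition only on $U$, the seed and the walks up to time $t-W$. This determines $P_{1,k_0}$. The coordinates of $u_{0,t}^\circ$ are conditionally independent, each with variance at most $\epsilon^2/((L+1)N)$.

By the Markov property, Lemma 4 and the law of total variance, the expected sum of these variances is at least $\epsilon^2/(180(L+1))$. Hence

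$$\mathbb E\|(I-P_{1,k_0})u_{0,t}^\circ\|^2\ge\frac{\epsilon^2}{L+1}\Big(\frac1{180}-\frac{3T}N\Big).$$

There are $W$ values of $l$ and at least $T/2$ values of $t$. Thus (5) and (9) give $\mathcal E\ge T\epsilon^2/1800-o(1)$, and (3) completes the proof. □

### 5.5 Main result

**Theorem 4** *Suppose A2 holds. Over markets of all sizes satisfying A1 and started at equilibrium,*

$$\begin{aligned}
R^{\mathsf F}&\asymp D+\tau\sqrt T,\\
R^{\mathsf P}&\asymp D^{2/3}T^{1/3}+\tau\sqrt T,\\
R^{\mathsf M}&\asymp D^{2/3}T^{1/3}+D^{1/3}(\tau T)^{2/3}.
\end{aligned}$$

*Proof.* Combine Theorems 1–3 and Proposition 1 with $R^{\mathsf F}\le R^{\mathsf P}\le R^{\mathsf M}$. □

For $D=1$, that is, $T=\sigma^{-2}$, the optimal root-mean-square errors per slot have the following orders.

| Access to the network | $\sqrt{R^{\mathsf C}/T}$ |
|---|---|
| Full model | $\sigma+(\sigma\tau)^{1/2}$ |
| One product in each direction, as in ODT-GNE | $\sigma^{2/3}+(\sigma\tau)^{1/2}$ |
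| Measurement in place of the forward product | $\sigma^{2/3}+(\sigma\tau)^{1/3}$ |

**Remark 2** An analysis with a fixed active set cannot detect these gaps. Suppose there are no bounds on trades, the constraints are equalities of full row rank, and their multipliers satisfy $\mathbb E\|\lambda_T^*\|^2\le1$. Then $\lambda_t^*$ is a martingale. Start at $\lambda_1=\lambda_0^*$, clear the market at price $\lambda_t$, and set $\lambda_{t+1}=\lambda_t+\alpha(B'y_t-h)$ with $0<\alpha\le1$. Expanding the square gives

$$\mathbb E\|\lambda_{t+1}-\lambda_t^*\|^2\le\mathbb E\|\lambda_t-\lambda_{t-1}^*\|^2+\mathbb E\|\lambda_t^*-\lambda_{t-1}^*\|^2-\alpha\mathbb E\|x_t-x_t^*\|^2+\alpha^2\tau^2 .$$

Summing with $\alpha^{-1}=1+\tau\sqrt T$ bounds the cumulative error by $1+2\tau\sqrt T$. No forward product is used, and yet this is the full-model order at $D=1$.

## 6 Conclusion

In this paper, we have determined up to constants the minimax error of GNE tracking in the market of [1], for three levels of access to the network. For unit total drift and fixed measurement noise, one forward product per slot is as good as the full model. Removing it raises the error from $\sqrt T$ to $T^{2/3}$, whatever filter takes its place. With perfect sensors, switching constraints still cost $T^{1/3}$.

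The examples are general linear networks with singular covariances and some equality constraints. Their size grows with $T$, since an algorithm could otherwise read off the whole matrix through its products. Whether the same gaps occur on radial distribution networks, and whether ODT-GNE itself can be tuned to reach the optimal order, remain open.
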